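# Particles versus Bits: Optimal Rates for Filtering with Optimized Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential kernel herding chooses the particles of a filter by optimization, but its fast rate was proved only for finite-dimensional kernel spaces. We determine how accurate optimized particles can be. Errors are measured in total variation on the future of the signal and averaged over data generated by the model. The cost of the optimization is not counted.

First, consider any Markov signal with transition densities. If, for every observation model and at every time, some $S$-bit summary of the data achieves error $CS^{-\gamma}$, then an unbiased filter with $N$ particles achieves error $O(TN^{-\gamma})$ after $T$ steps.

Second, we find minimax rates for signals of fixed dimension that consist of a nondegenerate Gaussian process and bounded nonlinear feedback. If the influence of the past at lag $k$ decays as $k^{-\gamma}$ with $\gamma>1/2$, the rate at a fixed horizon is $N^{-\gamma+o(1)}$. If it decays as $\exp(-ck^p)$, the rate is $\exp(-(\Lambda+o(1))(\log N)^{1+p})$ with an explicit $\Lambda$, and periodic restarts make this rate uniform in time. A kernel on particle histories attains both rates, whatever the dimension of the underlying state.

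## 1 Introduction

We study how many particles a filter needs when it may optimize them. A hidden *signal* $(z_t)$ takes values in a Polish space and is seen through conditionally independent observations:
$$z_t\mid z_{1:t-1}\sim p(dz_t\mid z_{1:t-1}),\qquad y_t\mid z_t\sim g_t(y_t\mid z_t)\,dy_t .$$
Here $dy_t$ is any $\sigma$-finite reference measure, and we call $g_t$ the *sensor*. A Markov signal gives a state-space model. Non-Markov signals arise when the sensor reads a few coordinates of a large state and the other coordinates are integrated out, as in Rao-Blackwellized filters for robot localization.

Random sampling gives errors of order $N^{-1/2}$. Lacoste-Julien, Lindsten and Bach (2015) replaced it by Frank-Wolfe quadrature, arguing that the extra work pays off when each particle is expensive. They proved a rate $O(1/N)$ for finite-dimensional kernel spaces, with a constant that may grow exponentially in time. They left open which kernel to use on particle histories, and what rate it would give. Behind this lie two broader questions. What is the best rate that optimized particles can reach? Could a different representation of the posterior do better?

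**Contributions.** We answer both questions in the worst case over sensors, for data generated by the model.

- For every signal, we bound the error of an $N$-particle filter by the errors of the best summaries that use at least $N/20$ bits (Theorem 4). For Markov signals with transition densities, every polynomial rate achievable with bits is therefore achievable with particles. No smoothness or mixing is assumed.
- For nondegenerate Gaussian signals with bounded feedback and with memory $k^{-\gamma}$ ($\gamma>1/2$) or $e^{-ck^p}$, we construct a kernel on histories and prove matching upper and lower bounds on the logarithm of the error (Theorem 5). If Gaussian noise enters before the sensor, the filter evaluates the likelihood only $N$ times per step.
- For memory $e^{-ck^p}$, a restarted filter attains the optimal rate uniformly in time, with no assumption on the sensors (Theorem 6).

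All proofs are in the supplementary material.

## 2 Unbiased quadrature rules

### 2.1 Approximating a posterior for forecasting

Let $\pi$ be a prior on a Polish space, and let $K(x)$ be the law of a future quantity given $x$. The *forecast* of a measure $\mu$ is $\mu K=\int K(x)\,\mu(dx)$. For measures, $\|\cdot\|$ is the total variation norm, so that two probability measures are at distance at most 2.

A *posterior for $\pi$* is a random probability measure $\mu$ with $\mathbb E\mu=\pi$. These are exactly the posteriors produced by experiments on $x\sim\pi$. A forecast decoded from $S$ bits belongs to a fixed *dictionary* $\mathcal F$ of at most $2^S$ laws. The worst-case error of the best such forecast is
$$b(S):=\sup_{\mu:\,\mathbb E\mu=\pi}\ \inf_{|\mathcal F|\le 2^S}\ \mathbb E\min_{F\in\mathcal F}\|\mu K-F\| . \tag{1}$$

Particles are easily converted to bits. Suppose that the laws $K(x)$ have an $\varepsilon$-net of size $2^H$. Round each atom to the net and the weights to multiples of $1/\lceil N/\varepsilon\rceil$. This moves any $N$-particle forecast by at most $2\varepsilon$, into a dictionary with
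$$S=N\big(H+\log_2(2+N/\varepsilon)\big). \tag{2}$$
We now give a conversion in the other direction.

### 2.2 Removing atoms without bias

Let $\nu=\sum_{i=1}^{M'}w_i\delta_{x_i}$ with $w_1\le\dots\le w_{M'}$, and let $h=\lfloor M'/2\rfloor$. For $\chi\in[-1,1]^h$, the measure
$$\nu_\chi:=\nu+\sum_{i=1}^h\chi_iw_i(\delta_{x_i}-\delta_{x_{h+i}})$$
is again a probability measure, and it gives atom $i$ weight zero if $\chi_i=-1$. Call $\chi$ *admissible* if at least $h/8$ of its entries equal $1$ and at least $h/8$ equal $-1$.

> **Algorithm 1: Quad$(\mu,N)$**
> 1. Let $\nu$ be the empirical measure of $M\ge N$ independent draws from $\mu$.
> 2. While $\nu$ has more than $N$ listed atoms:
>    - choose an admissible $\chi$;
>    - replace $\nu$ by $\nu_\chi$ or $\nu_{-\chi}$, each with probability $1/2$;
>    - delete $\lceil h/8\rceil$ atoms of weight zero.
> 3. Return $\hat\mu=\nu$.

Every rule for choosing $\chi$ gives $\mathbb E[\hat\mu\mid\mu]=\mu$. The procedure follows the partial coloring method of discrepancy theory (Beck, 1981; Spencer, 1985). Related reductions include the cube method (Deville and Tillé, 2004), recombination (Litterer and Lyons, 2012; Hayakawa et al., 2022) and kernel thinning (Dwivedi and Mackey, 2024).

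We use the fact that a randomly perturbed posterior is itself a posterior. A dictionary for the perturbed posteriors then supplies a good coloring.

**Proposition 1 (Dictionary rule).** *Let $\mu$ be a posterior for $\pi$, $N\ge400$ and $\delta>0$. There are an $M$ and a rule for $\chi$ such that*
$$\mathbb E\|(\hat\mu-\mu)K\|\le\delta+2\sum_{j\ge0}b\big((20/19)^jN/20\big).$$

### 2.3 Example: Gaussian mixtures in infinitely many variables

The dictionary rule is not explicit. For Gaussian mixtures, a kernel gives an explicit rule. Suppose that
$$K(x)=\mathcal N(\theta(x),I)\,\Pi, \tag{3}$$
where $\theta(x)=(\theta_k(x))_{k\ge0}$ is a sequence in $\mathbb R^m$ and $\Pi$ is a Markov kernel that does not depend on $x$.

Fix radii $u_k>0$ with $\sum_ku_k^\beta<\infty$ for some $\beta\in(0,2)$, and let $\mathcal B=\prod_k[-u_k,u_k]^m$. Cut each interval $[-u_k,u_k]$ into $\lceil2u_k\rceil$ equal parts, which divides $\mathcal B$ into $J$ cells. With $\bar u_k=\min(u_k,1/2)$, set
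$$J=\prod_k\lceil 2u_k\rceil^m,\qquad \Xi(\beta)=\prod_k(1-\bar u_k^\beta)^{-m}.$$
If $\theta(x)$ and $\theta(x')$ lie in the same cell, with center $\theta^\circ$, define
$$\kappa(x,x')=\exp\langle\theta(x)-\theta^\circ,\ \theta(x')-\theta^\circ\rangle . \tag{4}$$
Otherwise let $\kappa(x,x')=0$.

The *kernel rule* forms the Gram matrix, under $\kappa$, of the $h$ measures $w_i(\delta_{x_i}-\delta_{x_{h+i}})$. It considers the polytope of all $\chi\in[-1,1]^h$ that sum to zero and are orthogonal to the top $\lfloor h/4\rfloor-1$ eigenvectors. It returns a vertex of this polytope.

**Proposition 2 (Kernel rule).** *For $N\ge400$, the kernel rule is admissible, and every posterior $\mu$ for $\pi$ satisfies*
$$\mathbb E\|(\hat\mu-\mu)K\|\le120\Big(\frac{20J\,\Xi(\beta)}{N}\Big)^{1/\beta}+\Big(\frac{J\,\Xi(\beta)}M\Big)^{1/2}+2\pi(\theta\notin\mathcal B).$$

The proof counts monomials in infinitely many variables, as in Cohen et al. (2011) and Griebel and Oettershagen (2016). Related static problems are best approximation by finite Gaussian mixtures (Ma et al., 2024) and infinite-variate integration with Gaussian kernels (Gnewuch et al., 2024).

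## 3 Filtering with optimized particles

### 3.1 The filter

Particles are histories $x_t=z_{1:t}$. Let $\pi_t$ be the prior of $x_t$, let $r_t$ be its posterior given $y_{1:t}$, and let $Z_t$ be the likelihood of $y_{1:t}$. Write
$$K_t(x)=\mathrm{Law}(z_{>t}\mid x_t=x),\qquad K_t^+(x)=\mathrm{Law}(y_t,z_{>t}\mid x_t=x).$$

> **Algorithm 2: Particle filter.** Start from the empty history. For $t=1,2,\dots$:
> 1. Extend the current measure by $p(dz_t\mid z_{1:t-1})$.
> 2. *Early order only:* apply Quad.
> 3. Multiply by $g_t(y_t\mid z_t)$ and divide by the resulting mass $\hat W_t$.
> 4. *Late order only:* apply Quad.
> 5. Output the current measure $\hat r_t$ and $\hat Z_t=\hat W_1\cdots\hat W_t$.

If some $\hat W_t$ vanishes, then $\hat Z$ stays zero and $\hat r$ is arbitrary from then on.

The early order is that of sequential kernel herding, and it evaluates the likelihood at most $N$ times per step. The late order needs more likelihood evaluations, but it also keeps only $N$ particles between steps. In both cases $\hat Z_t$ is unbiased, because Quad is unbiased and the unnormalized recursion is linear.

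We measure accuracy by
$$\mathrm{err}_T:=\mathbb E\|\hat r_TK_T-r_TK_T\|,$$
where the expectation is over the data and the algorithm's randomness. This controls all bounded functions of the whole future at once. Other forecasts of $z_{>T}$ are scored in the same way.

### 3.2 A kernel on histories

Fix $m\ge1$, $B\ge1$ and a nonincreasing *memory profile* $a_k\in(0,1]$, $k\ge1$. The class $\mathcal M(a,m,B)$ consists of the signals in $\mathbb R^m$ of the form
$$z_t=\xi_t+\sum_{s<t}f_{t,s}(z_s).$$
Here $\xi$ is a centered Gaussian process, the $f_{t,s}$ are Borel functions, and for all $t,k\ge1$,
$$\mathrm{Cov}(\xi_{1:t})\succeq B^{-1}I,\qquad\|\mathrm{Cov}(\xi_t)\|\le B,$$
$$\sum_{s\le t}\|\mathrm{Cov}(\xi_{t+k},\xi_s)\|^2\le B^2a_k^2,\qquad\sum_{s\le t}\sup|f_{t+k,s}|\le Ba_k .$$

A history $x_t$ determines $\xi_{1:t}$. Its influence on the signal $k$ steps ahead is
$$\theta_k(x_t)=\sqrt B\,\Big(\mathbb E[\xi_{t+k}\mid\xi_{1:t}]+\sum_{s\le t}f_{t+k,s}(z_s)\Big),\qquad k\ge1. \tag{5}$$
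Our kernel on histories is (4) with this $\theta$. It compares two histories through their effects on the future.

In the late order we set $\theta_0=0$. In the early order we require *$\sigma$-smooth* sensors, meaning that
$$g_t(y\mid z)=\int g_t^0(y\mid z')\,\mathcal N(dz';z,\sigma^2I)$$
for some arbitrary sensor $g_t^0$. We then set $\theta_0=z_t/\sigma$.

### 3.3 Convergence theory

Let $\mu_t$ and $\hat\mu_t$ be the input and output of Quad at time $t$. Write $\hat{\mathbb E}$ for expectation when each $y_t$ is drawn from the filter's own predictive density $\hat W_t$.

**Theorem 3 (Errors add).** *For any signal and sensors, $\hat{\mathbb E}\mu_t=\pi_t$. Let $\varepsilon_t=\hat{\mathbb E}\|(\hat\mu_t-\mu_t)K_t\|$, with $K_t^+$ in place of $K_t$ in the early order. Then*
$$\mathbb E\big|\hat Z_T/Z_T-1\big|\le\sum_{t\le T}\varepsilon_t,\qquad\mathrm{err}_T\le2\sum_{t\le T}\varepsilon_t .$$

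Let $b_t$ be the function (1) for the pair $(\pi_t,K_t)$.

**Theorem 4 (Particles match bits).**

*(i) For any signal and sensors, and any $T$, $N\ge400$ and $\delta>0$, there are rules for which the late-order filter satisfies*
$$\mathrm{err}_T\le\delta+4\sum_{t\le T}\sum_{j\ge0}b_t\big((20/19)^jN/20\big).$$

*(ii) Let the signal be Markov with transition densities. Then $b_t(S)$ is the supremum over sensors of the least error of a forecast decoded from an $S$-bit summary of $y_{1:t}$. In particular, suppose that this error is at most $CS^{-\gamma}$ for some $\gamma>0$, all sensors, all $S\ge1$ and all $t\le T$. Then, for all sensors, some $N$-particle filter has $\mathrm{err}_T\le C_\gamma CTN^{-\gamma}$.*

The summaries in (ii) include the state of every filter with $S$ bits of memory, whether it stores a grid, a parametric family or a neural network. By (2), the converse holds up to logarithmic factors whenever the transition laws have $\varepsilon$-nets of size $\exp(\mathrm{polylog}(1/\varepsilon))$. For such signals, particles and bits have the same optimal convergence exponent at each fixed horizon.

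We next compute optimal rates. Define
$$\lambda_N=\begin{cases}N^{-\gamma}&\text{if }a_k=k^{-\gamma},\ \gamma>1/2,\\[2pt] \exp\big(-\Lambda(\log N)^{1+p}\big)&\text{if }a_k=e^{-ck^p},\ c,p>0,\end{cases}$$
where, with $\zeta$ the Riemann zeta function,
$$\Lambda=\frac{p^p}{(p+1)^{p+1}Q^p},\qquad Q=-m\int_0^\infty\log(1-e^{-cx^p})\,dx=\frac{m\,\Gamma(1+\frac1p)\,\zeta(1+\frac1p)}{c^{1/p}} .$$
Below, $o(1)$ refers to $N\to\infty$ and depends only on $m$, $B$, the profile and, in the early order, $\sigma$.

**Theorem 5 (Minimax rates).** *Let $a$ be one of these profiles.*

*(i) With the kernel rule and suitable $u_k$ and $M$, every signal in $\mathcal M(a,m,B)$ and every $T$ satisfy*
$$\mathrm{err}_T+\mathbb E\big|\hat Z_T/Z_T-1\big|\le T\lambda_N^{1-o(1)} .$$
*This holds for all sensors in the late order, and for all $\sigma$-smooth sensors in the early order.*

*(ii) For every $T$ there is a signal in $\mathcal M(a,m,B)$ with the following property. For each large $N$ there are sensors for which every forecast at time $T$ that uses $N$ particles, or $N$ bits, has error at least $\lambda_N^{1+o(1)}$.*

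The particle lower bound also holds for $\sigma$-smooth sensors if the signal may depend on $N$. The restriction $\gamma>1/2$ is necessary: if $\sum_ka_k^2=\infty$, the worst-case error of $N$ particles equals 2 for every $N$. Both facts are proved in Appendix E.

**Theorem 6 (Uniformity in time).** *Let $a_k=e^{-ck^p}$. Under the assumptions of Theorem 5(i), two periodically restarted copies of Algorithm 2, with $N$ particles in total, achieve*
$$\sup_{T\ge1}\mathrm{err}_T\le\lambda_N^{1-o(1)} .$$

For comparison, sequential quasi-Monte Carlo has error $o(N^{-1/2})$ (Gerber and Chopin, 2015), and quantization filters have error $O(N^{-1/d})$ in state dimension $d$ (Pagès and Pham, 2005). For filters that depend on the path with exponentially fading memory, Chopin et al. (2011, Corollary 8) obtain a time-uniform rate slower than $N^{-1/2}$, under mixing and boundedness conditions.

Del Moral and Gerber (2026) prove time-uniform perturbation bounds for Markov models with confining likelihoods, and deduce particle rates close to $N^{-1/2}$. Their bounds hold for fixed data and allow unstable dynamics, which Theorem 6 does not.

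## 4 Examples

**Rao-Blackwellized state-space models.** Consider a state $X_t\in\mathbb R^d$ with
$$X_{t+1}=AX_t+F_t(z_t)+v_t,\qquad z_t=CX_t+e_t\in\mathbb R^m,$$
where $X_1$, $v_t$ and $e_t$ are independent centered Gaussians. Assume that $\|A^k\|\le B_0e^{-ck}$ and $\mathrm{Cov}(e_t)\succeq B_0^{-1}I$. Assume also that $\|C\|$, $\sup|F_t|$ and the norms of the three covariances are at most $B_0$.

Take $\xi$ to be the signal obtained with $F=0$, and $f_{t,s}=CA^{t-s-1}F_s$. Summing geometric series shows that $z\in\mathcal M(e^{-ck},m,B)$, with $B$ depending only on $B_0$ and $c$. Here $\Lambda=3c/(2\pi^2m)$. Error $\varepsilon$ at all times therefore needs at most
$$N=\exp\Big((1+o(1))\,\pi\sqrt{\tfrac{2m}{3c}\log\tfrac1\varepsilon}\Big)$$
particles, for every $d$. The constant is the one in the Hardy–Ramanujan (1918) formula for partitions.

**Power-law memory.** Suppose that $\mathrm{Cov}(\xi_{1:t})$ is uniformly bounded below, that covariances at lag $k$ are $O((1+k)^{-\gamma-1/2})$, and that $\sup|f_{t,s}|=O((t-s)^{-\gamma-1})$. Then $a_k=k^{-\gamma}$ is a valid profile. For every $\gamma>1/2$, the kernel rule converges faster than $N^{-1/2}$ at each fixed horizon, although the signal need not have any finite-dimensional state.

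## 5 Conclusion

For Markov signals with transition densities, and in the worst case over sensors, optimized particles attain every polynomial rate that a finite summary of the data can attain. For Gaussian signals with bounded feedback, the optimal rate is set by the decay of memory, and a kernel on histories attains it.

These results concern the number of particles. The search sample $M$ may be far larger than $N$, and our lower bounds use highly irregular feedback functions. It remains open to reach the same rates cheaply, to treat misspecified data, and to find the time-uniform rate for power-law memory.

---

# Supplementary material

Two elementary facts are used repeatedly.

**(F1)** In a round of Algorithm 1 with $M'>N\ge400$ atoms, we have $h\ge200$ and $h\ge2M'/5$. The round therefore deletes at least $M'/20$ atoms. The sizes of the rounds are deterministic. If the rounds are numbered backward from $j=0$, round $j$ starts with at least $(20/19)^jN$ atoms.

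**(F2)** By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{\pm1\}^n$ has at most $2^ne^{-n/8}$ points.

## A Proof of Proposition 1

We may assume that the sum is finite, so that $b(S)\to0$.

**Sampling.** Apply (1) to the posterior $\delta_x$ with $x\sim\pi$. This gives a kernel $K'$ that takes finitely many values, say $n$, and satisfies $\int\|K(x)-K'(x)\|\,\pi(dx)\le\delta/8$. Compare the empirical measure $\nu$ with $\mu$ on the $n$ level sets of $K'$. By Cauchy–Schwarz,
$$\mathbb E\|(\nu-\mu)K\|\le\delta/4+\sqrt{n/M}.$$
Fix $M$ so that this is at most $\delta/2$.

**One round.** We define the rules round by round. The current measure $\nu$ is a posterior for $\pi$. Let $s$ be an independent uniform element of $\{\pm1\}^h$. Since $\mathbb E[\nu_s\mid\nu]=\nu$, the measure $\nu_s$ is also a posterior for $\pi$.

Hence, for any $\delta'>0$, there is a dictionary $\mathcal F$ of size at most $2^{M'/20}\le2^{h/8}$ such that
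$$\mathbb E\,d(s)\le b(M'/20)+\delta',\qquad\text{where } d(s):=\min_{F\in\mathcal F}\|\nu_sK-F\| .$$

Now fix $\nu$, and let $\bar d$ be the average of $d(s)$ over $s$. At least $2^{h-1}$ sign vectors have $d(s)\le2\bar d$. Classify them by their nearest dictionary element and by $\sum_is_i$. Since $h\ge200$, some class has at least
$$\frac{2^{h-1-h/8}}{h+1}>2^he^{-h/8}$$
members. By (F2), two members $s,s'$ of this class differ in more than $h/4$ places. Take the first such pair in a fixed order.

The vector $\chi=(s-s')/2$ has entries in $\{0,\pm1\}$ and sum zero, so it is admissible. The forecasts $\nu_sK$ and $\nu_{s'}K$ are within $2\bar d$ of the same dictionary element, so
$$\|(\nu_{\pm\chi}-\nu)K\|=\tfrac12\|\nu_sK-\nu_{s'}K\|\le2\bar d .$$
The expected error of the round is thus at most $2b(M'/20)+2\delta'$. Sum over the finitely many rounds, use (F1) and the monotonicity of $b$, and take $\delta'$ small. ∎

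## B Proof of Proposition 2

**Admissibility.** The polytope contains $0$ and is cut out of the cube by at most $h/4$ equations. A vertex therefore has at most $h/4$ entries in $(-1,1)$. Its entries sum to zero, so the numbers of entries equal to $1$ and to $-1$ differ by at most $h/4$. Each number is then at least $h/4$.

**From the kernel to total variation.** Let $\alpha=(\alpha_{k,i})$ range over finitely supported multi-indices. A feature map for $\kappa$ is
$$\Phi(x)=\Big(\mathbf 1\{\theta(x)\in\text{cell of }\theta^\circ\}\,\frac{(\theta(x)-\theta^\circ)^\alpha}{\sqrt{\alpha!}}\Big)_{\theta^\circ,\alpha}.$$
Within a cell, $|\theta_{k,i}-\theta^\circ_{k,i}|\le\bar u_k$, so $\theta-\theta^\circ\in\ell^2$. By the Cameron–Martin formula, the densities of the laws $\mathcal N(\theta,I)$ with respect to $\mathcal N(\theta^\circ,I)$ have $L^2$ inner products (4).

Bound the $L^1$ norm by the $L^2$ norm in each cell, and apply Cauchy–Schwarz across cells. Since $\Pi$ does not increase total variation,
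$$\|(\hat\mu-\mu)K\|\le\sqrt J\,\|\hat\mu(\Phi)-\mu(\Phi)\|+(\hat\mu+\mu)(\theta\notin\mathcal B). \tag{6}$$
The last term has expectation $2\pi(\theta\notin\mathcal B)$.

Write $\Xi=\Xi(\beta)=\sum_\alpha\bar u^{\beta\alpha}$. Since $\|\Phi\|^2\le\sum_\alpha\bar u^{2\alpha}\le\Xi$, the sampling step contributes at most $\sqrt{J\Xi/M}$ to the expectation of (6).

**Low-rank decomposition.** Put $n=N/(20J)$ and $\eta=(\Xi/n)^{1/\beta}$. At most $n$ multi-indices satisfy $\bar u^\alpha>\eta$, and the others satisfy
$$\sum_{\bar u^\alpha\le\eta}\bar u^{2\alpha}\le\eta^{2-\beta}\,\Xi=\eta^2n .$$
Thus $\Phi=\Phi_0+\Psi$, where $\Phi_0$ takes values in a space of dimension at most $Jn=N/20$ and $\|\Psi\|\le\eta\sqrt n$.

**One round.** Consider the linear map
$$\mathcal T\chi=\sum_{i\le h}\chi_iw_i\big(\Phi(x_i)-\Phi(x_{h+i})\big).$$
Its $\Phi_0$ part has rank at most $N/20\le h/8$. Because $w_i\le1/h$ for $i\le h$, its $\Psi$ part has squared Hilbert–Schmidt norm at most $4\eta^2n/h$.

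We have $\lfloor h/4\rfloor-h/8\ge h/16$. By Weyl's inequality, the singular value of $\mathcal T$ of index $\lfloor h/4\rfloor$ is therefore at most $8\eta\sqrt n/h$. The chosen $\chi$ is orthogonal to the preceding right singular vectors and has Euclidean norm at most $\sqrt h$. Hence
$$\sqrt J\,\|\mathcal T\chi\|\le8\eta\sqrt{Jn/h}\le3\eta\sqrt{N/M'} .$$
By (F1), the sum over all rounds is at most $3\eta/(1-\sqrt{19/20})\le120\eta$. Substituting in (6) completes the proof. ∎

## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Step 1 of Algorithm 2 turns a random measure with mean $\pi_{t-1}$ into one with mean $\pi_t$. Quad preserves the mean. Step 3 also preserves it when $y_t$ is drawn from $\hat W_t$, because $\int g_t(y\mid z)\,dy=1$. By induction, $\hat{\mathbb E}\mu_t=\pi_t$.

For the error bounds we use the usual telescoping sum (Del Moral, 2004), applied to joint laws of data and signal. Fix the algorithm's random seeds, so that $\hat Z_t$ is a probability density in $y_{1:t}$. Define a law $P_t$ of $(y_{1:T},z_{>T})$ as follows: draw $y_{1:t}$ from $\hat Z_t$, draw $x_t$ from $\hat r_t$, and continue with the true model. Then $P_0$ is the true law.

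In the late order, replacing $\hat r_t=\hat\mu_t$ by $\mu_t$ in this construction gives $P_{t-1}$, by Bayes' formula. The continuation depends on $x_t$ only through $K_t(x_t)$. Therefore
$$\|P_t-P_{t-1}\|\le\int\hat Z_t\,\|(\hat\mu_t-\mu_t)K_t\|\,dy_{1:t}.$$

In the early order, both laws draw $y_{1:t-1}$ from $\hat Z_{t-1}$. They then draw $x_t$ from $\hat\mu_t$ or from $\mu_t$, and continue through $K_t^+$. The same bound holds with $\hat Z_{t-1}$, $K_t^+$ and $dy_{1:t-1}$.

In either order, the average over seeds of
$$\Delta:=\|P_T-P_0\|=\int\|\hat Z_T\,\hat r_TK_T-Z_T\,r_TK_T\|\,dy_{1:T}$$
is at most $\sum_t\varepsilon_t$. Comparing total masses gives $\int|\hat Z_T-Z_T|\,dy_{1:T}\le\Delta$. The triangle inequality then gives $\int Z_T\|\hat r_TK_T-r_TK_T\|\,dy_{1:T}\le2\Delta$. Averaging over seeds proves both bounds. ∎

**Proof of Theorem 4.** (i) Choose the rules successively in $t$. Once the earlier rules are fixed, $\mu_t$ is a posterior for $\pi_t$ under $\hat{\mathbb E}$. Apply Proposition 1 to it with $\delta/(2T)$, and then apply Theorem 3. Each rule is determined by the law of $\mu_t$, so it is fixed before any data are seen.

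(ii) For any sensors, $r_t$ is a posterior for $\pi_t$. The supremum over sensors is therefore at most $b_t(S)$.

Conversely, let $\mu$ be any posterior for $\pi_t$. By the Markov property, the distance between two forecasts of the form $\nu K_t$ equals the $L^1$ distance between their densities for $z_{t+1}$. Thus $\mu K_t$ takes values in a separable Banach space. For each $\delta>0$ there is consequently a finite-valued function $Y$ of $\mu$ with
$$\mathbb E\big\|\mu K_t-\mathbb E[\mu K_t\mid Y]\big\|\le\delta .$$

Draw $x_t$ from $\mu$, define $g_t(y\mid z)=\mathbb P(Y=y\mid z_t=z)$, and make the other sensors uninformative. Since $K_t(x_t)$ depends only on $z_t$, the exact forecast for these sensors is $\mathbb E[\mu K_t\mid Y]$. For every dictionary, its error differs from that of $\mu K_t$ by at most $\delta$. This proves the equality.

The last assertion follows from (i) by summing a geometric series. ∎

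## D Proof of Theorem 5(i)

**The representation (3).** Given $x_t$, the residuals $\xi_{t+k}-\mathbb E[\xi_{t+k}\mid\xi_{1:t}]$ form a centered Gaussian sequence whose law does not depend on $x_t$. Its finite covariance matrices are Schur complements, so they dominate $B^{-1}I$. The residual sequence thus has the law of $B^{-1/2}G+G'$, where $G$ is standard Gaussian and $G'$ is an independent Gaussian sequence. By (5),
$$z_{t+k}=B^{-1/2}(\theta_k+G_k)+G'_k+\sum_{t<s<t+k}f_{t+k,s}(z_s).$$
The future is therefore a fixed function of $(\theta+G,G')$, which proves (3) for $K_t$.

A $\sigma$-smooth sensor draws $y_t$ from $g_t^0(\cdot\mid\sigma(\theta_0+G_0))$, with $G_0$ an independent standard Gaussian. This proves (3) for $K_t^+$.

**The box.** Set $a_0=1$. For $k\ge1$, the vector $\theta_k$ is the sum of a centered Gaussian vector with covariance at most $B^4a_k^2I$ and a vector of norm at most $B^{3/2}a_k$. Also $|z_t-\xi_t|\le B$. There is thus a constant $C_0$ such that
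$$\pi_t\big(|\theta_k|>C_0a_k\sqrt v\big)\le e^{-v}\qquad(v\ge1,\ k\ge0).$$
Take
$$\ell=\log(1/\lambda_N),\qquad u_k=C_0a_k\sqrt{\ell+2\log(k+1)}.$$
Then $\pi_t(\theta\notin\mathcal B)\le2\lambda_N$. Take $M$ so large that the sampling term in Proposition 2 is at most $\lambda_N$. By Theorem 3, it remains to bound $(20J\Xi(\beta)/N)^{1/\beta}$.

**The profile $k^{-\gamma}$.** Fix $\beta\in(1/\gamma,2)$. Both $\log\lceil2u\rceil$ and $-\log(1-\min(u,1/2)^\beta)$ are at most $C_\beta u^\beta$ for all $u>0$. Therefore
$$\log(J\,\Xi(\beta))=O\Big(\sum_ku_k^\beta\Big)=O(\ell^{\beta/2})=o(\log N).$$
The term is $N^{-1/\beta+o(1)}$. Let $\beta\downarrow1/\gamma$.

**The profile $e^{-ck^p}$.** Fix $c'\in(0,c)$, and let $Q'$ and $\Lambda'$ be the constants for $c'$. There is $k_0=O((\log\ell)^{1/p})$ such that $u_k\le\min(1/2,e^{-c'k^p})$ for all $k>k_0$. Put
$$v=\frac{p\log N}{(p+1)Q'},\qquad\beta=v^{-p}.$$

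The lags $k\le k_0$ contribute $O(k_0(\log\ell+\log v))=o(\log N)$ to $\log(J\Xi(\beta))$. By comparison with an integral, the other lags contribute at most
$$-m\sum_{k\ge1}\log\big(1-e^{-c'(k/v)^p}\big)\le Q'v=\frac{p}{p+1}\log N .$$
The term is therefore at most
$$\exp\Big(-(1-o(1))\,v^p\,\frac{\log N}{p+1}\Big)=\exp\big(-(\Lambda'-o(1))(\log N)^{1+p}\big).$$
Let $c'\uparrow c$. ∎

## E Proof of Theorem 5(ii)

**The signal.** Let the $\xi_t$ be independent standard Gaussians. Choose a Borel map that turns $z_T=\xi_T$ into independent uniform angles $U_{k,i}$, for $k\ge1$ and $i\le m$. Put $a_k'=a_k/(2\sqrt m)$ and
$$f_{T+k,T}(z_T)=\vartheta_k,\qquad\vartheta_{k,i}=\arcsin(a'_k\cos U_{k,i}).$$
Let all other feedback functions vanish. Since $|\vartheta_k|\le a_k$ and $a$ is nonincreasing, this signal is in $\mathcal M(a,m,B)$. Its forecast kernel is $K_T=\mathcal N(\vartheta,I)$.

**Lemma E.1.** *Let $\mathcal A$ be a set of $n$ nonzero multi-indices $(\alpha_{k,i})_{1\le k\le L,\,i\le m}$ with entries at most $q$, where $L\ge2$. Put $D=mLq$ and*
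$$\omega=\min_{\alpha\in\mathcal A}\prod_{k,i}(a_k'/6)^{\alpha_{k,i}}e^{-\alpha_{k,i}^2/2}.$$
*There is an absolute constant $C_1$ such that, if $n\ge C_1ND\log(ND/\omega)$, then for some sensors every forecast using $N$ particles or $N$ bits has error at least $\omega/(64D)$.*

**Proof.** *Test functions.* We have $\cos(jU_{k,i})=T_j(\sin\vartheta_{k,i}/a_k')$, where $T_j$ is the Chebyshev polynomial. By its three-term recursion, the absolute values of its coefficients sum to at most $3^j$. Hence $\cos(jU_{k,i})$ is a trigonometric polynomial in $\vartheta_{k,i}$ of degree $j$, whose Fourier coefficients have absolute sum at most $(3/a'_k)^j$.

Let $\tau_{k,j}=(a_k'/3)^je^{-j^2/2}$, and multiply the coefficient of frequency $l$ by $\tau_{k,j}e^{l^2/2}$. This gives a function $h_{k,j}:\mathbb R\to[-1,1]$ with
$$\mathbb E[h_{k,j}(z_{T+k,i})\mid z_T]=\tau_{k,j}\cos(jU_{k,i}).$$
With products taken over the nonzero entries of $\alpha$, define
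$$\psi_\alpha=\prod\cos(\alpha_{k,i}U_{k,i}),\qquad H_\alpha=\prod h_{k,\alpha_{k,i}}(z_{T+k,i}).$$
The $\psi_\alpha$ are centered and mutually orthogonal. By conditional independence, $\mathbb E[H_\alpha\mid z_T]=\psi_\alpha\prod\tau_{k,\alpha_{k,i}}$. Each nonzero entry contributes a factor $1/2$ to $\mathbb E\psi_\alpha^2$, so $\omega_\alpha:=\mathbb E[H_\alpha\psi_\alpha]\ge\omega$.

*A packing.* We use random signs as in Kahane (1985). For $s\in\{\pm1\}^{\mathcal A}$, consider the polynomial
$$P_s(v)=\sum_{\alpha\in\mathcal A}s_\alpha\prod v_{k,i,\alpha_{k,i}},\qquad v\in[-1,1]^D .$$
It is affine in each variable, so its absolute value is maximal at a vertex of the cube. Put $V=2\sqrt{nD}$. By Hoeffding's inequality and a union bound, the fraction of $s$ with $\sup|P_s|>V$ is at most $2^{D+1}e^{-2D}\le1/2$.

Among the remaining $s$, choose a maximal set $\mathcal Y=-\mathcal Y$ with pairwise Hamming distances at least $n/4$. The balls of radius $n/4$ around $\mathcal Y$ cover all remaining $s$, so (F2) gives $|\mathcal Y|\ge e^{n/8}/2$.

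For $s\in\mathcal Y$, both $\sum s_\alpha\psi_\alpha$ and $\sum s_\alpha H_\alpha$ are values of $P_s$. They are therefore bounded in absolute value by $V$.

*The sensor.* Let $y_T$ take values in $\mathcal Y$, with
$$g_T(s\mid z_T)=\frac1{|\mathcal Y|}\Big(1+\frac1V\sum_\alpha s_\alpha\psi_\alpha\Big).$$
These numbers are nonnegative, and they sum to one by the symmetry of $\mathcal Y$. Make the other sensors uninformative.

Then $y_T$ is uniform on $\mathcal Y$, and the exact forecast $F_s$ given $y_T=s$ satisfies $F_s(H_\alpha)=s_\alpha\omega_\alpha/V$. For distinct $s,s'\in\mathcal Y$, test $F_s-F_{s'}$ against $\sum_\alpha(s_\alpha-s'_\alpha)H_\alpha$, which is bounded by $2V$. This gives
$$\|F_s-F_{s'}\|\ge\frac{\sum_\alpha(s_\alpha-s_\alpha')^2\,\omega_\alpha}{2V^2}\ge\frac{\omega}{8D}=:\Delta .$$
The same bound holds for the marginals on $z_{T+1:T+L}$, and we work with these marginals from now on.

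*Counting.* A law is at distance less than $\Delta/2$ from at most one $F_s$. Every dictionary of size at most $|\mathcal Y|/2$ therefore has expected error at least $\Delta/4$. This covers $N$ bits.

An $N$-particle forecast is a mixture of $N$ laws $\mathcal N(\vartheta,I)$ with $\vartheta\in[-1,1]^{mL}$. Since $\|\mathcal N(\vartheta,I)-\mathcal N(\vartheta',I)\|\le|\vartheta-\vartheta'|$, these laws have a $(\Delta/16)$-net with $H=O(D\log(D/\Delta))$.

By (2), rounding moves the forecast by at most $\Delta/8$, into a dictionary of $O(ND\log(ND/\omega))$ bits. For $C_1$ large, this dictionary has size at most $|\mathcal Y|/2$. The expected error is then at least $\Delta/4-\Delta/8=\omega/(64D)$. For randomized methods, condition on the seed. ∎

**The profile $k^{-\gamma}$.** Fix $j\ge3$, and take $q=1$ and $L=\lceil N^{1/(j-2)}\rceil$. Let $\mathcal A$ consist of the multi-indices with exactly $j$ entries equal to one.

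Then $n$ has order $L^j\ge NL^2$, $D=mL$, and $\omega$ is at least a constant times $L^{-\gamma j}$. The lemma applies for large $N$ and gives an error of order at least $N^{-(\gamma j+1)/(j-2)}$. Let $j\to\infty$.

**The profile $e^{-ck^p}$.** We count multi-indices by giving them independent entries, as Fristedt (1993) does for partitions. Fix $q$, $R$ and $\delta>0$. For a large parameter $v$, let $L=\lfloor Rv\rfloor$ and
$$W(\alpha)=\sum_{k,i}\alpha_{k,i}\,c\,(k/v)^p .$$
On multi-indices with entries in $\{0,\dots,q\}$, consider the probability $\mathbb P(\alpha)=e^{-W(\alpha)-F}$, where $F$ is the normalizing constant.

Under this law, $W$ is a sum of $O(v)$ independent bounded terms, so $\mathrm{Var}\,W=O(v)$. Riemann sums give $F\sim Q_1v$ and $\mathbb EW\sim Q_2v$, where
$$Q_1=m\int_0^R\log\sum_{j=0}^qe^{-jcx^p}\,dx,\qquad Q_2=m\int_0^R\frac{\sum_{j=0}^qjcx^pe^{-jcx^p}}{\sum_{j=0}^qe^{-jcx^p}}\,dx .$$
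As $q,R\to\infty$, monotone convergence gives
$$Q_1\to Q,\qquad Q_2\to m\int_0^\infty\frac{cx^p}{e^{cx^p}-1}\,dx=\frac Qp .$$

Let $\mathcal A=\{\alpha:|W(\alpha)-\mathbb EW|\le v^{2/3}\}$. For large $v$, this set excludes $0$ and has probability at least $1/2$. Each of its elements has probability $\exp(-(Q_1+Q_2+o(1))v)$, and $\prod a_k^{\alpha_{k,i}}=e^{-v^pW(\alpha)}$. Hence
$$\log n\ge(Q_1+Q_2-o(1))\,v,\qquad\log(1/\omega)\le(Q_2+o(1))\,v^{p+1},\qquad D=O(v).$$

Take $v=(1+\delta)\log N/(Q_1+Q_2)$. Then $n\ge N^{1+\delta/2}$ for large $N$, and the lemma applies. The error is at least
$$\exp\Big(-(Q_2+o(1))\Big(\frac{(1+\delta)\log N}{Q_1+Q_2}\Big)^{p+1}\Big).$$
As $\delta\to0$ and $q,R\to\infty$, the coefficient of $(\log N)^{p+1}$ tends to
$$\frac Qp\Big(\frac p{(p+1)Q}\Big)^{p+1}=\Lambda .$$
This proves Theorem 5(ii). ∎

**Remark (Smooth sensors).** The proof of Lemma E.1 shows that some $F_s$ is at distance at least $\Delta/8$ from every mixture of $N$ laws $\mathcal N(\vartheta,I)$ with coordinates in $[-1,1]$. Change the Borel map so that the prior law of $U$ is its posterior given $s$. The signal stays in the class, and with uninformative sensors its exact forecast is $F_s$. Uninformative sensors are $\sigma$-smooth.

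**Remark (Slow decay).** Suppose that $\sum_ka_k^2=\infty$. Take uninformative sensors, and let $\vartheta_k=\pm a_k\mathbf e_1$ with independent fair signs. For a fixed particle with shift $\vartheta^*$, consider
$$\frac{\sum_{k\le L}\langle\vartheta^*_k,z_{T+k}\rangle}{\sum_{k\le L}a_k^2}.$$
As $L\to\infty$, this tends in probability to $1$ under that particle's forecast and to $0$ under the exact forecast. Every finite mixture of particle forecasts is therefore singular with respect to the exact forecast, and its error is 2.

## F Proof of Theorem 6

Let $\bar p=\min(p,1)$. In this appendix, constants $C$ depend only on $m,B,c,p$. We first show that old observations are forgotten, whatever the sensors. The argument adapts cluster swapping (Sheffield, 2005).

**Lemma F.1.** *If $t-t_0\ge n^2$, then for all sensors*
$$\mathbb E\big\|\mathrm{Law}(z_{>t}\mid y_{1:t})-\mathrm{Law}(z_{>t}\mid y_{t_0+1:t})\big\|\le C\exp(-n^{\bar p}/C).$$

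**Proof.** It suffices to prove the bound for $z_{t+1:H}$, uniformly in $H>t$, and then let $H\to\infty$. Write $y'=y_{t_0+1:t}$.

*Step 1: decay of the inverse covariance.* Let $\Sigma=\mathrm{Cov}(\xi_{1:H})$. Its blocks satisfy $\|\Sigma_{ij}\|\le Be^{-c|i-j|^{\bar p}}$, so $\|\Sigma\|\le C$.

Fix $j$, and let $E$ be block diagonal with blocks $e^{\beta|i-j|^{\bar p}}I$. The function $d\mapsto d^{\bar p}$ is subadditive. By the Schur test, for a small fixed $\beta\in(0,c)$,
$$\|E\Sigma E^{-1}-\Sigma\|\le2B\sum_{d\ge1}e^{-cd^{\bar p}}(e^{\beta d^{\bar p}}-1)\le\frac1{2B}.$$
Since $\|\Sigma^{-1}\|\le B$, it follows that $\|E\Sigma^{-1}E^{-1}\|\le2B$. Hence
$$\|(\Sigma^{-1})_{ij}\|\le2B\varphi(|i-j|),\qquad\varphi(d):=e^{-\beta d^{\bar p}}.$$

*Step 2: the posterior has pair interactions.* The map $z_{1:H}\mapsto\xi_{1:H}$ is a composition of shears, so it preserves Lebesgue measure. Substitute $\xi_i=z_i-\sum_{s<i}f_{i,s}(z_s)$ in the Gaussian density. The posterior given $y'$ then has a density proportional to
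$$\prod_s\psi_s(z_s)\prod_{s<s'}e^{\phi_{ss'}(z_s,z_{s'})},$$
and the sensors enter only through the factors $\psi_s$. By Step 1 and subadditivity,
$$|\phi_{ss'}(z,z')|\le C\varphi(s'-s)(1+|z|)(1+|z'|). \tag{7}$$

*Step 3: swapping two replicas.* Draw $z$ and $\tilde z$ independently from this posterior. For each edge $e=\{s<s'\}$, put
$$A_e=e^{\phi_{ss'}(z_s,z_{s'})+\phi_{ss'}(\tilde z_s,\tilde z_{s'})},\qquad A'_e=e^{\phi_{ss'}(z_s,\tilde z_{s'})+\phi_{ss'}(\tilde z_s,z_{s'})}.$$
Given the replicas, declare the edges *closed* independently, with probabilities $\min(1,A_e'/A_e)$, and *open* otherwise. The joint density of replicas and edges is proportional to
$$\prod_s\psi_s(z_s)\psi_s(\tilde z_s)\prod_{e\text{ closed}}\min(A_e,A_e')\prod_{e\text{ open}}(A_e-A_e')_+ .$$

An edge *crosses* $k$ if $s\le k<s'$. Call $k$ a *cut* if all edges crossing it are closed. If there is a cut in $[t_0,t]$, take the first one and exchange $z_s$ with $\tilde z_s$ for all $s$ beyond it. Otherwise do nothing.

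This operation interchanges $A_e$ and $A'_e$ on crossing edges and preserves both on all other edges. It therefore preserves the joint law.

When a cut exists, the first replica after the exchange has blocks $(z_{1:t_0},\tilde z_{t+1:H})$. Without conditioning on the cut, these two blocks are independent given $y'$. So the posterior law of $(z_{1:t_0},z_{t+1:H})$ is within $2\,\mathbb P(\text{no cut}\mid y')$ of the product of its marginals.

The observations $y_{1:t_0}$ are generated from the first block alone. The expectation in the lemma is therefore at most $2\,\mathbb P(\text{no cut})$.

*Step 4: a cut is likely.* After averaging over $y'$, each replica has the prior law. Let $\xi$ and $\tilde\xi$ be their Gaussian parts, and put $R_s=1+|\xi_s|^2+|\tilde\xi_s|^2$. By (7) and $|z_s-\xi_s|\le B$, edge $e$ is closed with conditional probability at least $e^{-I_e}$, where
$$I_e=C\varphi(s'-s)(R_s+R_{s'}).$$

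Consider the $n$ locations $k_j=t_0+jn$, for $0\le j<n$. The expected number of open edges that are longer than $n$ and cross one of these locations is at most
$$Cn\sum_{d>n}d\,\varphi(d)\le C\exp(-n^{\bar p}/C).$$

An edge of length at most $n$, called *short*, crosses at most one $k_j$. Let $Y_j$ be the sum of $I_e$ over the short edges crossing $k_j$. Then $\sum_jY_j=\sum_sv_sR_s$, with deterministic weights satisfying $0\le v_s\le C$ and $\sum_sv_s\le Cn$.

Since $\|\Sigma\|\le C$, the Gaussian quadratic form $\sum_sv_s|\xi_s|^2$ has eigenvalues at most $C$ and trace at most $Cn$. Its moment generating function at a small fixed argument is thus at most $e^{Cn}$. The same holds for $\tilde\xi$. By Markov's inequality, there is a constant $C_2$ such that $\sum_jY_j\le C_2n$ with probability at least $1-2e^{-n}$.

Condition on replicas in this event. The sets of short edges at different $k_j$ are disjoint. By independence and Jensen's inequality, the probability that every $k_j$ is crossed by an open short edge is at most
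$$\prod_j(1-e^{-Y_j})\le\exp\Big(-\sum_je^{-Y_j}\Big)\le\exp(-ne^{-C_2}).$$
Adding the three failure probabilities proves the lemma. ∎

**Proof of Theorem 6.** Let $n=\lceil(\log N)^{(p+2)/\bar p}\rceil$. At each time $t_0\in\{0,n^2,2n^2,\dots\}$, start a copy of Algorithm 2 from the prior $\pi_{t_0}$. Give it $\lfloor N/2\rfloor$ particles and run it for $2n^2$ steps. At most two copies run at any time, and we report the older one.

At time $T$, the reported copy has either $t_0=0$ or $T-t_0\ge n^2$. It is a filter for the same signal with the first $t_0$ sensors made uninformative, and it makes no error before time $t_0+1$.

By Theorem 3 and Appendix D, its expected distance from $\mathrm{Law}(z_{>T}\mid y_{t_0+1:T})$ is at most $2n^2\lambda_{\lfloor N/2\rfloor}^{1-o(1)}$. Lemma F.1 adds at most $C\exp(-(\log N)^{p+2}/C)$. The total is $\lambda_N^{1-o(1)}$, uniformly in $T$. ∎
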